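# The Exact Cost of Random Link Losses in Graph Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph convolutional neural network (GCNN) deployed on a physical network exchanges its features over links that fail at random. Existing stability results bound the damage for one particular implementation. This paper determines how much of that damage is unavoidable. Suppose the GCNN uses $T$ graph shifts, has nonexpansive filters and nonlinearities, and is given $N$ independent rounds in each of which a link is up with probability $p$. We prove that the smallest relative mean square error that can be guaranteed over this class is exactly $\Pr[\mathrm{Bin}(N,p)<T]$, the probability that one packet fails to cross $T$ hops. The guarantee holds on every graph and under arbitrary correlations among links, with no smoothness condition on the filters and no retraining. In particular, $T/p+O(\sqrt T)$ rounds suffice for any fixed accuracy, whatever the size and the degrees of the graph. The rate of $1/p$ rounds per shift can also be approached with broadcast packets only a constant factor longer than those of a lossless implementation. The main tool is a realization of graph filters by orthogonal operations on nodes and edges.

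## 1. Introduction

GCNNs are attractive for sensor networks, wireless systems and robot teams because each node can compute its own output by talking to its neighbors. In these applications packets get lost. A model trained on the nominal graph is therefore executed over a sequence of random subgraphs, and we need to know how much accuracy survives.

Stability to deterministic perturbations was established in [2] for integral Lipschitz filters, and filtering over random graphs was analyzed in [3]. Gao, Isufi and Ribeiro [1] treated GCNNs under independent link losses. For $n$ nodes, $L$ layers and $F$ features, they bounded the mean square error by

$$
n\alpha C_L^2L^2C_\sigma^{2L}F^{2L-2}(1-p)\|x\|^2+O\big((1-p)^2\big). \tag{1}
$$

Here $C_L$ is a generalized integral Lipschitz constant of the filters, $C_\sigma$ is the Lipschitz constant of the nonlinearity, and $\alpha$ depends on the shift. Other probabilistic models were studied in [4, 5]. Proposed remedies include training over random graphs [6], redesigning the filter coefficients [7], and retransmission [8].

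A parallel literature studies how to run an arbitrary protocol over unreliable links. Rajagopalan and Schulman [9] showed that a slowdown logarithmic in the maximum degree suffices. The rates guaranteed in [10] for consensus over erasure links also deteriorate with the degree. Under bit-flip noise, a constant slowdown is impossible for general protocols, even on a star [11]. For the much simpler task of relaying one packet along a line, the optimal speed is $p$ hops per round [12].

These results leave open how accurately a trained GCNN can be executed in a given time. A node that proceeds without a lost packet makes an error that the rest of the filter may amplify exponentially. A node that waits for all its packets is held up by its slowest neighbor. We show that both effects can be avoided: executing a nonexpansive GCNN on any graph is no harder than relaying one packet along a line. The contributions are as follows.

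(i) *Optimal stability of graph filters (Section 3).* We realize every filter of order $K$ by $K$ exchanges separated by local orthogonal operations [Lemma 1]. This realization attains the exact minimax error for every $p$ and every number of rounds [Thm. 1]. We also find the optimal error of each individual scalar filter up to a logarithmic factor [Thm. 2].

(ii) *Optimal stability of GCNNs (Section 4).* The same formula holds for GCNNs of any depth and width [Thm. 3]. We also find the exact minimax error when losses are arbitrarily dependent across both links and time [Thm. 4]; correlated losses were left open in [1]. Finally, we approach the optimal rate with short digital packets [Thm. 5].

Several ingredients are borrowed. The space of port signals is that of Szegedy's quantum walk [13]. The factorization behind Lemma 1 is a real, matrix-valued form of the quantum singular value transformation [14, 15] and a relative of classical lossless lattice filters [16]. The one-round identity in Appendix B is standard for randomized nonexpansive iterations [17, 18], and a recursion of the same binomial type appears for Gaussian relay lines in [19]. Theorem 5 uses difference quantization [20] and tree codes [21, 10]. To our knowledge, the optimal error formulas and the degree-free rate are new.

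Section 5 evaluates the bounds, and Section 6 concludes. The proofs are in the appendices.

## 2. Graph Convolutional Neural Networks over Lossy Links

Let $\mathcal G$ be an undirected graph on $n$ nodes. A shift operator is a real symmetric matrix $S$ whose off-diagonal entries vanish outside the edges. We fix its scale as follows.

**Definition 1 (Normalized shift).** The shift $S$ is normalized if there is a positive vector $v$ with $\sum_j|S_{ij}|v_j\le v_i$ for all $i$.

By the Perron–Frobenius theorem, this says that the matrix $(|S_{ij}|)$ has norm at most one. Every shift can be rescaled to satisfy it. Examples are $A/\lambda_{\max}(A)$, $D^{-1/2}AD^{-1/2}$ and $I-(D-A)/d_{\max}$, where $A$ is the adjacency matrix and $D$ the degree matrix. Polynomials in the usual Laplacians are thus covered. All shifts below are normalized.

A signal $x$ assigns a vector in $\mathbb R^F$ to each node, and $\|x\|$ is the Euclidean norm of all its entries. Matrices acting on nodes commute with matrices acting on features, so we omit Kronecker products. A filter of order $K\ge1$ with taps $H_k\in\mathbb R^{F\times F}$ is

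$$
H(S)x=\sum_{k=0}^KH_kS^kx,\qquad \|H\|_\infty:=\max_{|\lambda|\le1}\Big\|\sum_{k=0}^KH_k\lambda^k\Big\|_2 .
$$

A GCNN is the map $\Phi(x)=x_L$ given by

$$
x_0=x,\qquad x_\ell=\sigma\big(H_\ell(S)x_{\ell-1}\big),\quad \ell=1,\dots,L,
$$

where $\sigma$ is pointwise and $C_\sigma$-Lipschitz with $\sigma(0)=0$. Narrower layers are padded with zeros. The GCNN uses $T=LK$ shifts, and its *gain* is

$$
\Gamma=\prod_{\ell=1}^LC_\sigma\|H_\ell\|_\infty .
$$

Nonexpansive filters and nonlinearities give $\Gamma\le1$.

**Definition 2 (Lossy network).** Let $0<p<1$ and $q=1-p$. In each round, every edge is up with probability $p$. If it is up, its endpoints receive each other's packets, and otherwise neither does. Different rounds are independent, and the losses do not depend on the input. Within a round, the edges may be arbitrarily dependent.

Independent edges give the random edge sampling (RES) model of [1, 3].

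**Definition 3 (Implementation).** In an $N$-round implementation, node $i$ starts with its own input $[x]_i$. It sends packets computed from that input, its random coins and the packets received so far, whose senders it can identify. After round $N$ it outputs an estimate of $[\Phi(x)]_i$. The estimates form $\tilde\Phi(x)$.

In our constructions each node broadcasts one packet per round. It needs to know the model, $p$, its own row of $S$, and the ratios $v_j/v_i$ for its neighbors. Our lower bounds allow more: packets of unlimited size, and advance knowledge of the graph and of the whole loss pattern.

**Remark 1.** The implementation analyzed in [1] is the *direct form* $\sum_kH_kS_k\cdots S_1x$, where $S_k$ is the shift of the edges that are up in round $k$. We keep the trained map $\Phi$ and change how it is computed.

The central quantity of the paper is

$$
\beta_N(T):=\Pr[\mathrm{Bin}(N,p)<T]=\sum_{k<T}\binom Nkp^kq^{N-k}.
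$$

## 3. Optimal Stability of Graph Filters

A selective filter has large taps whose contributions cancel, and a lost packet destroys the cancellation. We first remove these cancellations and then deal with the losses.

### 3.1. Lattice Realization

Give node $i$ one *port* $(i,j)$ for each neighbor $j$, and two internal ports $(i,+)$ and $(i,-)$. A *link* is either the pair of ports of an edge or the pair of internal ports of a node. Set

$$
a_{ij}=\sqrt{|S_{ij}|v_j/v_i},\qquad a_{i\pm}=\Big[\tfrac12\Big(1-\sum_{j\ne i}a_{ij}^2\pm S_{ii}\Big)\Big]^{1/2}.
$$

These numbers are real by Definition 1.

Let $M$ spread a node signal over the ports: $[Mx]_{(i,j)}=a_{ij}[x]_i$, including $j=\pm$. Let $X$ swap the ports $(i,j)$ and $(j,i)$ and multiply both by the sign of $S_{ij}$, taken as $+1$ if $S_{ij}=0$. On the ports $(i,\pm)$, let $X$ act as $\pm1$. Then

$$
M^\top M=I,\qquad X=X^\top=X^{-1},\qquad M^\top XM=S. \tag{2}
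$$

Hence $\Pi=MM^\top$ and $\Xi=(I+X)/2$ are orthogonal projections. For an orthogonal matrix $O$ acting on features, define

$$
\mathsf N(O)=\Pi+(I-\Pi)O,\qquad \mathsf E(O)=\Xi+(I-\Xi)O .
$$

Both operators are orthogonal. The first acts separately on the ports of each node, and the second acts separately on each link.

**Lemma 1.** *Let $H$ have order $K$ and $\|H\|_\infty\le1$. There are a matrix $V\in\mathbb R^{3F\times F}$ with $V^\top V=I$ and orthogonal matrices $O_1,\dots,O_{2K-1}\in\mathbb R^{3F\times3F}$, depending only on $H$, such that for every normalized shift*

$$
H(S)=W M^\top\,\mathsf E(O_{2K-1})\,\mathsf N(O_{2K-2})\cdots\mathsf N(O_2)\,\mathsf E(O_1)\,MV, \tag{3}
$$

*where $W=[\,I\ \ 0\ \ 0\,]$ keeps the first $F$ features.*

*Proof.* See Appendix A.

We write (3) as a recursion on port signals, with $w_0=0$ and $T=K$ steps:

$$
w_t=\Psi_t(w_{t-1}):=E_t\big(R_tw_{t-1}+Mg_t(w_{t-1})\big),\qquad t=1,\dots,T. \tag{4}
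$$

Here $E_t=\mathsf E(O_{2t-1})$. The first step has $R_1=0$ and $g_1\equiv Vx$. The later steps have $R_t=O_{2t-2}$ and $g_t(w)=(I-R_t)M^\top w$. The output is read out as $WM^\top w_T$. Only two properties of (4) will be used.

- **(P1)** The maps $\Psi_1$ and $g_1$ are constants of norm $\|x\|$. For $t\ge2$, $\Psi_t$ is $1$-Lipschitz, $g_t$ is $2$-Lipschitz, and both vanish at $0$. The readout is $1$-Lipschitz.
- **(P2)** Node $i$ computes $[g_t(w)]_i$ and its readout from its own ports. The matrix $R_t$ acts only on features, and $E_t$ is orthogonal and acts separately on each link.

### 3.2. Lattice Filters over Lossy Links

The implementation keeps several steps of (4) in progress at once and never waits.

**Definition 4 (Pipelined lattice).** Let $N\ge T$. The network keeps estimates $\tilde w_0=0$ and $\tilde w_1,\dots,\tilde w_T$, all initially zero. Both endpoints of an edge store the entries on both of its ports. In round $\tau$, the *active* steps are those $t\in\{1,\dots,T\}$ with $\tau-(N-T)\le t\le\tau$.

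1. Node $i$ broadcasts $[g_t(\tilde w_{t-1})]_i$ for every active $t$.
2. Each link that is up replaces its entries of $\tilde w_t$ by those of $\Psi_t(\tilde w_{t-1})$, simultaneously for all active $t$. The other links keep their entries. An internal link is declared up by a private coin of bias $p$.

After round $N$, the readout is applied to $\tilde w_T$.

By (P2), both endpoints can carry out step 2. A packet contains at most $3F\min\{T,N-T+1\}$ real numbers. A general filter is divided by $\|H\|_\infty$, and the output is scaled back.

**Theorem 1.** *Let $N\ge K$.*

*(a) For every graph, lossy network, filter of order $K$ and input, the output $\tilde u$ of the pipelined lattice satisfies*

$$
\mathbb E\|\tilde u-H(S)x\|^2\le\|H\|_\infty^2\,\beta_N(K)\,\|x\|^2 .
$$

*(b) There are a graph and a scalar filter of order $K$ with $\|H\|_\infty=1$ for which, under the RES model, every $N$-round implementation has mean square error at least $\beta_N(K)$ on some unit input.*

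*Proof.* See Appendix B.

The minimax error is therefore exactly $\beta_N(K)$. A node's output may depend on exponentially many paths of length $K$, and typically many of them are not traversed in time. The error is nevertheless no larger than the failure probability of one path.

**Example 1.** The direct form admits no such bound. Take a single edge of weight one, the input $x=(1,1)^\top/\sqrt2$, and the Chebyshev filter $\mathcal T_K(\cos\theta)=\cos K\theta$, whose leading tap is $2^{K-1}$. With probability $qp^{K-1}$, only the last exchange fails and exactly the leading term is lost. The mean square error is thus at least $q(4p)^{K-1}$. In the same $K$ rounds, the lattice has error at most $1-p^K\le Kq$.

Theorem 1 also identifies which property makes an individual filter robust. For a continuous $h:[-1,1]\to[-1,1]$, let $\delta_k(h)$ be its uniform distance to the polynomials of degree at most $k$. Let $r_N(h)$ be the infimum of the numbers $r$ such that, for every normalized shift, some $N$-round implementation of $h(S)$ has mean square error at most $r^2\|x\|^2$ for all inputs and all lossy networks.

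**Theorem 2.** *Let $h$ be nonconstant, and put $m=\max_{0\le k\le N}\delta_k(h)\sqrt{\beta_N(k+1)}$. Then*

$$
m\le r_N(h)\le\big(4+3\log_2(1/m)\big)\,m .
$$

*Proof.* See Appendix C.

Under an optimal implementation, robustness is thus governed by how well the frequency response is approximated by polynomials of low degree. The lower bound uses a network whose links fail together.

## 4. Optimal Stability of Graph Convolutional Neural Networks

The nonlinearity acts at the nodes, so it can be absorbed into the maps $g_t$. After rescaling, the whole GCNN becomes one recursion (4) with $T=LK$ steps, to which Definition 4 applies.

**Theorem 3.** *Let $N\ge T=LK$.*

*(a) For every graph, lossy network, GCNN and input, the pipelined lattice satisfies*

$$
\mathbb E\|\tilde\Phi(x)-\Phi(x)\|^2\le\Gamma^2\,\beta_N(T)\,\|x\|^2 . \tag{5}
$$

*(b) For all $L$ and $K$, there are a graph and a GCNN with $\Gamma=1$ for which, under the RES model, every $N$-round implementation has mean square error at least $4^{1-L}\beta_N(T)$ on some unit input. In particular, taking $L=1$, the minimax relative error over all GCNNs with $T$ shifts and $\Gamma\le1$ equals $\beta_N(T)$.*

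*(c) Fix $K\ge2$ and $c<(1-1/K)/p$. As $L\to\infty$, there are graphs and GCNNs with $\Gamma=1$ and $F=2$ for which, under the RES model, every implementation with at most $cT$ rounds has mean square error at least $1-o(1)$ on some unit input.*

*Proof.* See Appendix D.

Bound (5) separates three effects.

1. *The graph* enters only through the normalization of the shift. Neither its size nor its degrees appear.
2. *The architecture* enters through $T$ and $\Gamma$. Suppose each scalar filter is bounded by one on $[-1,1]$ and there is one input and one output feature, as in [1]. Then $\Gamma^2\le C_\sigma^{2L}F^{2L-2}$. With no extra rounds, (5) has $LK$ in place of the factor $n\alpha C_L^2L^2$ in (1), and no remainder term.
3. *Time* compensates for losses. Each extra round, shared by the entire GCNN, raises the order of the error in $1-p$ by one.

**Corollary 1.** *With $N=T+s$ rounds, the error in (5) is at most $\Gamma^2\binom{T+s}{s+1}(1-p)^{s+1}\|x\|^2$. For $0<\varepsilon<\Gamma$, it is at most $\varepsilon^2\|x\|^2$ as soon as*

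$$
N\ge\frac{T+2\sqrt{T\ln(\Gamma/\varepsilon)}+4\ln(\Gamma/\varepsilon)}{p}.
$$

*Proof.* See Appendix D.

The gain, which can grow exponentially with depth, therefore costs only logarithmically in time. By Theorem 3(c), for deep networks with $K\ge2$ the leading term $T/p$ can be improved by at most the factor $1-1/K$.

So far the rounds were independent. The next result covers bursts and permanent failures.

**Theorem 4.** *Suppose only that each edge is down in each round with probability at most $q$, with arbitrary dependence across edges and rounds. With $N=T$, the pipelined lattice satisfies*

$$
\mathbb E\|\tilde\Phi(x)-\Phi(x)\|^2\le\Gamma^2\,Tq\,\|x\|^2 .
$$

*For every $N\ge T$, the minimax relative error over these loss models and all GCNNs with $T$ shifts and $\Gamma\le1$ equals $\min\{1,Tq\}$.*

*Proof.* See Appendix E.

When $N-T$ is large, the packets of Definition 4 are long. A lossless digital implementation needs far less: about $\log_2(T/\varepsilon)$ bits per feature keep $T$ rounding errors below $\varepsilon$. Up to a constant factor, the same packet length suffices over the lossy networks of Definition 2.

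**Theorem 5.** *For every $p$ and $c>1/p$ there is a constant $C=C(p,c)$ with the following property. Let $0<\varepsilon\le1/2$ and $B=\lceil\log_2(T/\varepsilon)\rceil$. Every GCNN on every graph has an implementation with at most $cT+CB$ rounds, in which each node broadcasts at most $C\big(FB+\log_2\log_2(2n)\big)$ bits per round, such that on every lossy network*

$$
\mathbb E\|\tilde\Phi(x)-\Phi(x)\|^2\le\varepsilon^2\Gamma^2\qquad\text{whenever }\|x\|\le1 .
$$

*Proof.* See Appendix F.

Each packet carries a few bits of correction per feature for each of $O(B)$ steps. The term $\log_2\log_2(2n)$ pays for one floating-point exponent. Computation inside the nodes is taken to be exact.

## 5. Numerical Illustration

We evaluate the formulas for the source localization setting of [1], where $L=2$, $K=5$ and $p=0.97$. The entries are values of $\beta_N(10)$, not simulations.

| Rounds $N$ | 10 | 11 | 12 | 13 | 14 |
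|---|---|---|---|---|---|
| Bound on the error divided by $\Gamma^2\lVert x\rVert^2$ | $0.263$ | $0.041$ | $4.8\cdot10^{-3}$ | $4.7\cdot10^{-4}$ | $3.9\cdot10^{-5}$ |

For comparison, repeating every exchange twice takes $20$ rounds and still fails on a path with probability $1-(1-q^2)^{10}\approx9.0\cdot10^{-3}$. The direct form of $\mathcal T_{10}$ in Example 1 has mean square error above $5900$.

## 6. Conclusions

We determined the minimax mean square error of GCNNs with a given number of shifts over links that fail at random. It equals the probability that one packet fails to cross that many hops. A trained GCNN can therefore be executed accurately on any graph at any constant loss rate below one, with about $1/p$ rounds per shift and a constant-factor increase in packet length. Frequency selectivity does not have to be given up.

The construction stores a state for each neighbor and distinguishes the neighbors' packets, so it does not apply when only their over-the-air sum is observed. Open problems include the exact error for a prescribed depth $L>1$ and whether the logarithm in Theorem 2 is needed.

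## Appendix A. Proof of Lemma 1

We use the matrix Fejér–Riesz theorem [22]. It states that an $F\times F$ trigonometric matrix polynomial of degree at most $d$ that is Hermitian positive semidefinite for all $\theta$ equals $G(\theta)^*G(\theta)$, where $G(\theta)=\sum_{k=0}^dG_ke^{\mathrm ik\theta}$ with $G_k\in\mathbb C^{F\times F}$.

**Completion.** Apply the theorem with $d=2K$ to $I-H(\cos\theta)^\top H(\cos\theta)$. Stack the real and imaginary parts of $e^{-\mathrm iK\theta}G(\theta)$. This gives a real $2F\times F$ trigonometric polynomial $Z$ of degree at most $K$ with $Z^\top Z=I-H^\top H$.

Let $Z_e$ and $Z_o$ be its even and odd parts in $\theta$. Averaging the identity over $\pm\theta$ gives $Z_e^\top Z_e+Z_o^\top Z_o=I-H^\top H$. Define the $3F\times F$ matrices

$$
P_{2K}=\begin{bmatrix}H\\Z_e\end{bmatrix},\qquad Q_{2K}=\begin{bmatrix}0\\Z_o\end{bmatrix}.
$$

Put $y=\cos(\theta/2)$ and $s=\sin(\theta/2)$. For $0\le k\le K$, the functions $\cos k\theta$ and $\sin k\theta$ are the real and imaginary parts of $(y+\mathrm is)^{2k}(y^2+s^2)^{K-k}$. Hence the following statement holds for $d=2K$:

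$(*)_d$: $P_d$ and $Q_d$ are real homogeneous matrix polynomials of degree $d$ in $(y,s)$, $P_d$ is even in $s$, $Q_d$ is odd in $s$, and $P_d^\top P_d+Q_d^\top Q_d=(y^2+s^2)^dI$.

The last identity holds on the unit circle, and so by homogeneity it holds as a polynomial identity.

**Degree reduction.** Assume $(*)_d$ with $d\ge1$. By parity, $P_d(1,\mathrm i)=\bar P$ and $Q_d(1,\mathrm i)=\mathrm i\bar Q$ for real matrices $\bar P$ and $\bar Q$. The identity at $(1,\mathrm i)$ reads $\bar P^\top\bar P=\bar Q^\top\bar Q$. Thus $\bar Q=O_d\bar P$ for some orthogonal $O_d$.

The real homogeneous polynomials $yP_d+sO_d^\top Q_d$ and $sP_d-yO_d^\top Q_d$ vanish at $(1,\mathrm i)$, so they are divisible by $y^2+s^2$. Call the quotients $P_{d-1}$ and $Q_{d-1}$. They have the required degree and parities. Expanding their Gram matrices, the cross terms cancel, which gives $(*)_{d-1}$. Solving for $P_d$ and $Q_d$ gives

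$$
P_d=yP_{d-1}+sQ_{d-1},\qquad Q_d=O_d\,(sP_{d-1}-yQ_{d-1}). \tag{A.1}
$$

At $d=0$ we reach $Q_0=0$ and a constant $P_0=V$ with $V^\top V=I$.

**Transfer to the graph.** By (2), the spectrum of $S$ lies in $[-1,1]$. Let $\varphi$ be a unit eigenvector with eigenvalue $\cos\theta$, where $\theta\in[0,\pi]$, and put $a=M\varphi$. Again by (2),

$$
\Pi a=a,\qquad \Pi\Xi a=y^2a,\qquad \|\Xi a\|=y,\qquad\|(I-\Xi)a\|=s .
$$

Set $b=\Xi a/y$ and $b'=(I-\Xi)a/s$, each taken as zero if its denominator vanishes. Set $a'=sb-yb'$. Then $a=yb+sb'$. Also $\Pi a'=0$: if $ys\neq0$ this follows from $\Pi b=ya$ and $\Pi b'=sa$, and otherwise $a'=0$.

For any feature vectors $\xi,\xi'$,

$$
a\otimes\xi+a'\otimes\xi'=b\otimes(y\xi+s\xi')+b'\otimes(s\xi-y\xi').
$$

The same identity holds with $(a,a')$ and $(b,b')$ exchanged, because the coefficient matrix is an involution.

Start from $MV(\varphi\otimes\xi)=a\otimes P_0\xi+a'\otimes Q_0\xi$. By (A.1), the operator $\mathsf E(O_1)$ maps this to $b\otimes P_1\xi+b'\otimes Q_1\xi$. Then $\mathsf N(O_2)$ maps it to $a\otimes P_2\xi+a'\otimes Q_2\xi$, and so on. After $2K$ operations, applying $WM^\top$ gives $\varphi\otimes H(\cos\theta)\xi$. The last operation can be dropped because $M^\top\mathsf N(O)=M^\top$. The vectors $\varphi\otimes\xi$ span all signals, which proves (3). ∎

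## Appendix B. Proof of Theorem 1

**Upper bound.** We treat any recursion (4) satisfying (P1) and (P2). By (P1), $\|w_t\|\le\|x\|$ for all $t$. Let $\tilde w_t(\tau)$ be the estimate after round $\tau$, and let $e_t(\tau)=\mathbb E\|\tilde w_t(\tau)-w_t\|^2$. We claim that

$$
e_t(\tau)\le\beta_\tau(t)\|x\|^2\qquad\text{for }0\le t\le T,\quad 0\le\tau\le t+N-T. \tag{B.1}
$$

For $t=0$ both sides vanish. For $t>\tau$ we have $\tilde w_t(\tau)=0$ and $\beta_\tau(t)=1$, so the claim holds.

In the remaining cases, step $t$ is active in round $\tau$. The squared error is a sum over links, and each link is up with probability $p$ independently of earlier rounds. Linearity of expectation and (P1) give

$$
\begin{aligned}
e_t(\tau)&=q\,e_t(\tau-1)+p\,\mathbb E\big\|\Psi_t(\tilde w_{t-1}(\tau-1))-\Psi_t(w_{t-1})\big\|^2\\
&\le q\,e_t(\tau-1)+p\,e_{t-1}(\tau-1).
\end{aligned}
$$

No independence among links is used. Since $\beta_\tau(t)=q\beta_{\tau-1}(t)+p\beta_{\tau-1}(t-1)$, induction on $\tau$ proves (B.1). Take $(t,\tau)=(T,N)$ and apply the $1$-Lipschitz readout.

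**Lower bound.** We prove the more general Theorem 3(b); the case $L=1$ is Theorem 1(b). Take the path on nodes $0,\dots,T$ with $S=D^{-1/2}AD^{-1/2}$. The product of its edge weights is $2^{1-T}$. Let every layer use $\mathcal T_K$, and let $\sigma$ be the identity, so that $\Gamma=1$. Only the leading monomial connects the two ends of the path, and therefore

$$
[\mathcal T_K(S)^L]_{T,0}=2^{L(K-1)}\,2^{1-T}=2^{1-L}.
$$

Let the input be $+1$ or $-1$ at node $0$ and zero elsewhere. Run the implementation on both inputs with the same losses and coins. Define a front that starts at node $0$ and advances one node in each round in which the edge ahead of it is up. Nodes beyond the front have the same state in both runs.

With probability $\beta_N(T)$, the front has not reached node $T$ after $N$ rounds. That node then outputs the same number in both runs, while the correct values are $\pm2^{1-L}$. The average of the two squared errors is at least $4^{1-L}$. Hence one of the two inputs has mean square error at least $4^{1-L}\beta_N(T)$. ∎

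## Appendix C. Proof of Theorem 2

**Upper bound.** We have $0<m\le1$ and $\delta_N(h)\le m$. Let $J=\lceil\log_2(1/m)\rceil$. For $0\le j\le J$, let $k_j$ be the least $k$ with $\delta_k(h)\le2^jm$, and let $h_j$ be a best approximation of degree at most $k_j$. Then $N\ge k_0\ge\dots\ge k_J=0$, and

$$
h=h_J+\sum_{j<J}(h_j-h_{j+1})+(h-h_0).
$$

Constants are applied locally without error. We omit $h-h_0$, at a cost of at most $m\|x\|$.

We run the remaining differences in parallel by Theorem 1. The $j$th has order at most $k_j$ and uniform norm at most $3\cdot2^jm$. If $k_j\ge1$, then $\delta_{k_j-1}(h)>2^jm$, and the definition of $m$ gives $\sqrt{\beta_N(k_j)}\le2^{-j}$. Each difference thus has root mean square error at most $3m\|x\|$. Minkowski's inequality gives $r_N(h)\le(3J+1)m$, which implies the claim.

**Lower bound.** Fix $k\le N$. Take a long cycle with $S=A/2$, and let all edges be up or down together. With probability $\beta_N(k+1)$, at most $k$ rounds are up. Each output then depends only on the inputs within distance $k$.

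Let $\nu$ be a probability measure on the eigenvalues of $S$. Draw a centered Gaussian input that is isotropic within each eigenspace, with independent components and expected energy $\nu(\lambda)$ in the eigenspace of $\lambda$. Then $\mathbb E\|x\|^2=1$.

The best estimate of $[h(S)x]_i$ from the inputs within distance $k$ of $i$ is linear. By averaging over the rotations and reflections of the cycle, we may take it to be $[P(S)x]_i$ for a polynomial $P$ of degree at most $k$. Hence

$$
r_N(h)^2\ge\beta_N(k+1)\,\min_{\deg P\le k}\int|h-P|^2\,d\nu .
$$

The integral is convex in $P$ and linear in $\nu$, and $\nu$ ranges over a simplex. By the minimax theorem, the supremum over $\nu$ of the minimum equals $\min_P\max_\lambda|h(\lambda)-P(\lambda)|^2$, where $\lambda$ ranges over the eigenvalues $\cos(2\pi j/n)$. These become dense in $[-1,1]$ as $n\to\infty$, so this quantity tends to $\delta_k(h)^2$. Maximizing over $k$ gives $r_N(h)\ge m$. ∎

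## Appendix D. Proofs of Theorem 3 and Corollary 1

**Part (a).** If $\Gamma=0$, the output is zero. Otherwise let $\Gamma_\ell$ be the gain of the first $\ell$ layers, with $\Gamma_0=1$. Replace $H_\ell$ by $H_\ell/\|H_\ell\|_\infty$, and replace the nonlinearity of layer $\ell$ by

$$
\sigma_\ell(z)=\sigma\big(\|H_\ell\|_\infty\Gamma_{\ell-1}z\big)/\Gamma_\ell .
$$

Each $\sigma_\ell$ is $1$-Lipschitz and vanishes at $0$, and the new network computes $\Phi/\Gamma$.

Apply Lemma 1 to each layer, with input matrix $V_\ell$, and concatenate the recursions. At the first step of layer $\ell\ge2$, use

$$
R_t=0,\qquad g_t(w)=V_\ell\,\sigma_{\ell-1}(WM^\top w).
$$

The readout is $\sigma_L(WM^\top w_T)$. These maps are $1$-Lipschitz, vanish at $0$, and act separately at each node. So (P1) and (P2) hold, and (B.1) gives (5) after multiplying the output by $\Gamma$.

**Part (b)** was proved in Appendix B.

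**Part (c).** Identify $\mathbb R^2$ with $\mathbb C$, put $k=K-1$, and let

$$
h(\cos\theta)=\cos k\theta+\mathrm i\sin\theta\sin k\theta .
$$

This is a polynomial of degree $K$ in $\cos\theta$ with uniform norm $1$. Use it in every layer, with $\sigma$ the identity. Since $|h(\cos\theta)-e^{\mathrm ik\theta}|\le1-\sin\theta$, the difference of the $L$th powers is at most $\min\{2,L(1-\sin\theta)\}$. Therefore

$$
|h(\cos\theta)^L-e^{\mathrm ikL\theta}|^2\le2L(1-\sin\theta)=L\,|e^{\mathrm i\theta}-\mathrm i|^2 .
$$

Take a cycle much longer than $T/p$, with $S=(U+U^{-1})/2$ and $[Ux]_j=[x]_{j+1}$. Let $[x]_j=\mathrm i^j\phi_j$, where $\phi$ is a triangular window of unit norm and width $\lceil L^{3/4}\rceil$. Diagonalizing $U$ gives

$$
\|h(S)^Lx-U^{kL}x\|^2\le L\,\|(U-\mathrm i)x\|^2=L\sum_j(\phi_{j+1}-\phi_j)^2=O(L^{-1/2}).
$$

The correct output thus has energy $1-o(1)$ on a set of nodes at distance $kL-o(L)$ from the support of $x$.

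Compare the inputs $\pm x$ as in Appendix B, now with one front at each end of the support. In $cT$ rounds, each front advances at most $pcKL+o(L)$ nodes with probability $1-o(1)$. Since $pcK<k$, the outputs on the distant set agree in the two runs with probability $1-o(1)$. One of the two inputs therefore has mean square error at least $1-o(1)$. ∎

**Corollary 1.** Having fewer than $T$ successes in $T+s$ trials requires $s+1$ failures, and a union bound gives the first claim.

For the second, put $u=2\ln(\Gamma/\varepsilon)$. For $pN\ge T$, the Chernoff bound gives $\beta_N(T)\le\exp\big(-(pN-T)^2/(2pN)\big)$. This is at most $e^{-u}$ when $pN\ge T+u+\sqrt{u^2+2Tu}$, and in particular when $pN\ge T+\sqrt{2Tu}+2u$. ∎

## Appendix E. Proof of Theorem 4

Rescale as in Appendix D. Let $\Omega_t$ be the projection onto the links that are up in round $t$. With $N=T$, only step $t$ is active in round $t$, so $\tilde w_t=\Omega_t\Psi_t(\tilde w_{t-1})$. For every loss pattern,

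$$
\begin{aligned}
\|\tilde w_t-w_t\|^2&=\big\|\Omega_t\big(\Psi_t(\tilde w_{t-1})-\Psi_t(w_{t-1})\big)\big\|^2+\|(I-\Omega_t)w_t\|^2\\
&\le\|\tilde w_{t-1}-w_{t-1}\|^2+\|(I-\Omega_t)w_t\|^2 .
\end{aligned}
$$

The nominal signal $w_t$ is deterministic, so the last term has mean at most $q\|x\|^2$. Summing over $t$ proves the bound. Outputting zero gives relative error at most $1$ when $\Gamma\le1$.

For the converse, use the path of Appendix B with $L=1$. Place $T$ consecutive arcs of length $q$ on a circle of circumference one, and draw a uniform point. Let edge $j$ fail permanently if the point lies in arc $j$. Each edge fails with probability $q$, and the path is cut with probability $\min\{1,Tq\}$. The two-input argument of Appendix B completes the proof. ∎

## Appendix F. Proof of Theorem 5

Rescale as in Appendix D. We split recursion (4) into blocks and solve each block by a quantized fixed-point iteration.

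**Constants.** Fix $c'\in(1/p,c)$. Since $pc'>1$, some $\rho<1$ close to $1$ satisfies $(q+p\rho^2)^{c'}<\rho^2$. Choose $\gamma\in(0,1)$ with $q+p\rho^2<\gamma^2$ and $\gamma^{c'}\le\rho$. For an integer $r\ge1$, put

$$
\pi_d=pq^d+\Pr[\,1\le\mathrm{Bin}(d,p)<d/r\,],\qquad \mu^2=\sum_{d\ge0}\pi_d\gamma^{-2d}\ge1 .
$$

The second term of $\pi_d$ vanishes for $d\le r$. For $r>1/p$ it is at most $e^{-d\,\mathrm{KL}(1/r\|p)}$, where $\mathrm{KL}$ is the binary relative entropy. This exponent satisfies $\mathrm{KL}(1/r\|p)\to\ln(1/q)>\ln(1/\gamma^2)$. Hence, as $r\to\infty$,

$$
\mu^2\to\frac{p\gamma^2}{\gamma^2-q}<\frac{\gamma^2}{\rho^2}.
$$

We can therefore fix $r$, and then $\kappa\in(0,1)$, so that

$$
\rho\mu/\gamma+6\kappa\mu/\gamma^2\le1. \tag{F.1}
$$

Finally, fix an integer $C_1$ such that $\xi:=\mu\gamma^{C_1B}/\sqrt{1-\rho^2}\le2^{-B}/4$ for all $B\ge1$. The constants $\rho,\gamma,r,\mu,\kappa,C_1$ depend only on $p$ and $c$.

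**A tree code.** In each round $\tau$, a node produces a message $f_\tau$ in a finite field $\mathbb F$ with $|\mathbb F|\ge4$. It broadcasts $\sum_{j\le\tau}f_jG_{\tau-j}\in\mathbb F^{3r}$. The vectors $G_0,G_1,\dots$ can be chosen so that, whenever $f_1\ne0$, fewer than $d/r$ of the first $d$ packets vanish, for every $d\ge1$.

Indeed, draw the $G_j$ independently and uniformly. For fixed messages with $f_1\neq0$, the packets are independent and uniform. A union bound over $d$, the messages and the vanishing positions bounds the failure probability by

$$
\sum_{d\ge1}|\mathbb F|^d\,2^d\,|\mathbb F|^{-3d}\le\frac17 .
$$

All nodes use the same code. For a link $e$, let $s_e(\tau)\le\tau$ be the length of the longest message prefix determined by the packets received through round $\tau$. The code is linear, so $s_e(\tau)$ depends only on the rounds in which $e$ was up. It is therefore the same at both endpoints. Internal links simulate it with their coins.

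Write $s=s_e(\tau)$ and $d=\tau-s$. Two facts hold.

- If $d\ge1$, two message sequences consistent with the received packets first differ at position $s+1$. Applying the code property to their difference shows that $e$ was up in fewer than $d/r$ of the rounds $s+1,\dots,\tau$.
- If $s\ge1$ and $e$ was up in none of those rounds, then it was up in round $s$. Otherwise $f_s$ would be undetermined.

**One block.** Consider $J$ consecutive steps, renumbered $1,\dots,J$. Condition on the starting state $w_0$ left by the previous block. Let $w^*=(w_1^*,\dots,w_J^*)$ be its exact continuation under (4). On stacked vectors use the norm

$$
|w|^2=\sum_{t=1}^J\rho^{2t}\|w_t\|^2 .
$$

With $w_0$ held fixed, define

$$
g(w)=\big(g_t(w_{t-1})\big)_{t\le J},\qquad \Theta(w,u)=\big(E_t(R_tw_{t-1}+Mu_t)\big)_{t\le J},\qquad u^*=g(w^*).
$$

By (P1) and (P2),

$$
\begin{gathered}
|\Theta(w,g(w))-w^*|\le\rho\,|w-w^*|,\qquad |g(w)-u^*|\le2\,|w-w^*|,\\
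|\Theta(w,u)-\Theta(w,u')|=|u-u'| .
\end{gathered}\tag{F.2}
$$

Also $|w^*|\le m$ and $|u^*|\le2m$, where $m=(1+\|w_0\|)/\sqrt{1-\rho^2}\ge1$.

The block lasts $N_J=\lceil c'J\rceil+C_1B$ rounds and restarts the tree code. Put $\eta=\kappa\gamma^{N_J}$. Each node uses a quantizer $\mathcal Q$, specified below, with $|\mathcal Q(a)-a|\le\kappa|a|+\eta/\sqrt n$.

Start from $w(0)=z(0)=0$ and $u(0)=0$. In round $\tau$, node $i$ sets

$$
[u(\tau)]_i=[u(\tau-1)]_i+\mathcal Q\big([g(w(\tau-1))-u(\tau-1)]_i\big)
$$

and uses the quantized increment as its message. Define $z(\tau)=\Theta(w(\tau-1),u(\tau))$. After the round, each link $e$ sets

$$
[w(\tau)]_e=[z(s_e(\tau))]_e .
$$

Both endpoints can do this. They know the past states of the link and both nodes' values of $u$ through time $s_e(\tau)$.

**Error of a block.** Let $D(\tau)$, $Z(\tau)$, $U(\tau)$ and $R(\tau)$ be the root mean squares of

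$$
|w(\tau)-w^*|,\qquad |z(\tau)-w^*|,\qquad |u(\tau)-u^*|,\qquad |u(\tau)-g(w(\tau-1))|,
$$

respectively. By (F.2) and Minkowski's inequality,

$$
\begin{aligned}
R(\tau)&\le\kappa\big(2D(\tau-1)+U(\tau-1)\big)+\eta,\\
U(\tau)&\le2D(\tau-1)+R(\tau),\\
Z(\tau)&\le\rho D(\tau-1)+R(\tau).
\end{aligned}\tag{F.3}
$$

Set $z(\tau)=0$ for $\tau<0$, and extend the losses to rounds $\tau\le0$ by independent fictitious coins. For a link $e$ and $d\ge0$, let $\mathcal A_d$ be the event that one of the following occurs:

- $e$ is up in round $\tau-d$ and down in the next $d$ rounds;
- $e$ is up at least once, but fewer than $d/r$ times, in rounds $\tau-d+1,\dots,\tau$.

By the two facts about the code, almost surely there is a $d$ for which $\mathcal A_d$ occurs and $[w(\tau)]_e=[z(\tau-d)]_e$. If $e$ has not yet been up, use its last fictitious success.

The event $\mathcal A_d$ has probability $\pi_d$. It is independent of $z(\tau-d)$, which depends only on rounds before $\tau-d$. Summing over $d$ and over the links gives

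$$
D(\tau)^2\le\sum_{d\ge0}\pi_d\,Z(\tau-d)^2 . \tag{F.4}
$$

We claim that $Z(\tau)\le m\gamma^\tau$ and $U(\tau)\le3\mu m\gamma^{\tau-1}$ for $0\le\tau\le N_J$. Both hold at $\tau=0$, and the first also holds for $\tau<0$.

Suppose they hold before $\tau$. Then (F.4) gives $D(\tau-1)\le\mu m\gamma^{\tau-1}$. By (F.3) and (F.1),

$$
R(\tau)\le6\kappa\mu m\gamma^{\tau-2}\le m\gamma^\tau .
$$

The other two lines of (F.3), together with (F.1), give both claims at $\tau$.

Applying (F.4) once more, the final state of the block satisfies

$$
\big(\mathbb E\|w_J(N_J)-w_J^*\|^2\big)^{1/2}\le\rho^{-J}\mu m\gamma^{N_J}\le\xi\,(1+\|w_0\|). \tag{F.5}
$$

**Chaining the blocks.** Use blocks of $C_2B$ steps, the last possibly shorter, where $C_2=\lceil(C_1+1)/(c-c')\rceil$. The number of rounds is at most

$$
c'T+\Big(\frac{T}{C_2B}+1\Big)(C_1B+1)\le cT+(C_1+1)B .
$$

Let $\Delta_k$ be the root mean square distance from the nominal state after $k$ blocks, with $\Delta_0=0$. Nominal states have norm at most $1$, and the exact steps are nonexpansive. So (F.5) gives

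$$
\Delta_k\le\Delta_{k-1}+\xi(2+\Delta_{k-1}).
$$

There are at most $T$ blocks, and $\xi\le\varepsilon/(4T)$. The final error is therefore at most $2(e^{\varepsilon/4}-1)\le\varepsilon$. The readout does not increase it.

**Packet length.** After multiplying the coordinates of step $t$ by $\rho^t$, a node has to quantize a Euclidean vector $a$ of dimension $d_0=3FJ=O(FB)$. If $|a|\le\eta/\sqrt n$, it sends zero. Otherwise it sends the exponent $k=\lceil\log_2|a|\rceil$ and rounds each coordinate to the nearest multiple of $\kappa2^k/\sqrt{d_0}$. The rounding error is at most $\kappa2^{k-1}\le\kappa|a|$, as required.

By the Cauchy–Schwarz inequality, the absolute values of the resulting integers sum to at most $d_0(1/\kappa+1)$. Written in unary with signs and separators, they take $O(FB)$ bits.

It remains to bound the range of the exponent. The inequalities (F.3) also hold for each fixed loss pattern, with norms in place of root mean squares. In that form $D(\tau)\le\sum_{j=0}^\tau Z(j)$. The quantity

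$$
Y(\tau)=1+\sum_{j=0}^\tau\big(Z(j)+U(j)\big)
$$

then satisfies $Y(0)\le4m$ and $Y(\tau)\le10\,Y(\tau-1)$. The vectors quantized in round $\tau$ have norm at most $2Y(\tau-1)$.

Each block thus multiplies $1+\|w_0\|$ by at most $2^{O(B)}$, and every quantized vector has norm at most $2^{O(TB)}$. The exponent takes $O(TB+\log n)$ values, so it needs $O(B)+\log_2\log_2(2n)$ bits.

Choose a binary field $\mathbb F$ just large enough to hold one message. The tree code multiplies the length by the constant $3r$, which gives the stated packet size. ∎
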